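\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Proof of Long-term Identification\\ Under Persistent Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Imbens, Kallus, Mao and Wang that a
short-term experiment and a persistently confounded observational study together
identify a long-term treatment effect. The original proof develops two
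identification strategies separately, combines them, and starts again to allow for
covariate shift. We observe that the two strategies are the same argument with two
residuals exchanged. The error of the doubly robust formula is the weighted mean of
the product of these residuals, and one elementary lemma shows that either bridge
equation makes this mean zero. This proves the outcome bridge, selection bridge,
doubly robust and covariate-adjusted formulas at once. It uses no property of the
unobserved confounders in the experimental sample.
\end{abstract}

\section{Introduction}\label{sec:intro}

The outcomes that motivate an intervention often arrive years after it. A training
program is judged by later employment, and a school reform by adult earnings.
Experiments tend to end before such outcomes are known. Administrative records
contain them, but there an unrecorded trait such as ability may drive the treatment
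and every outcome that follows.

\citet{IKMW}, henceforth IKMW, show how to overcome this persistent confounding when
both samples record a sequence of three short-term outcomes. Their main result
identifies the long-term effect from an outcome bridge function $h$, from a selection
bridge function $q$, or from a doubly robust combination of the two (their
Theorems~1--3). Its most general form, their Theorem~8, allows covariate shift and
stratified randomization.\footnote{All numbering, and all comments on the text of
IKMW, refer to the revised arXiv manuscript.}

In this paper, we derive these four theorems from one identity. Within a treatment
arm of the observational sample,
\[
\text{target}-\text{doubly robust formula}=\E_O\big[v\,(w-q)(Y-h)\big],
\]
where $Y$ is the long-term outcome, $w$ is an unobserved inverse propensity weight,
and $v$ corrects for covariate shift. The two residuals $Y-h$ and $w-q$ are
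independent given the latent state. The outcome bridge equation says that $Y-h$ has
mean zero given the first short-term outcome and some common conditioning variables.
The selection bridge equation appears to be of a different kind, since it compares
two samples, but it says just the same about $w-q$ and the third short-term outcome.
In either case completeness forces that residual to have mean zero given the latent
state, and the error vanishes.

This approach makes three savings.
\begin{itemize}
\item One argument serves for both bridge functions. The selection bridge needs no
calculation with conditional densities.
\item No conditional law given the confounders is transported between the samples.
Accordingly, the assumptions on the confounders in the experiment drop out of
Theorem~\ref{thm:main}.
\item The general doubly robust formula is proved directly, with no single-bridge
theorem as an intermediate step. The other formulas follow by substitution.
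\end{itemize}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:setup} states the
assumptions. Section~\ref{sec:id} presents the theorem. Section~\ref{sec:ext}
recovers the covariate-adjusted formula and gives a counterexample to two
neighbouring statements. Section~\ref{sec:conc} concludes, and
Appendix~\ref{sec:proofs} contains the proofs. We do not revisit the estimation
theory of IKMW.

\section{Related Literature}\label{sec:lit}

\subsection{Combining Experimental and Observational Data}

\citet{ACI} study the same two samples under latent unconfoundedness. Concurrently
with IKMW, \citet{Ghassami} obtain proximal data fusion formulas that agree with
theirs after a relabelling of variables (IKMW, Remark~6). That paper states the
internal and external validity of the experiment without reference to the
confounders, as we do. \citet{HC} treat the case where the observational sample lacks
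the treatment. Their Theorems~1--3 keep the plan of IKMW: each bridge equation is
lifted to the confounders, each yields its own formula, and the formulas are then
combined. \citet{Kawato} links the two samples through the observational selection
probability, in a design where the experiment measures the trait that drives
selection. Our Lemma~\ref{lem:weight} is a link of the same kind, with the trait
unobserved.

\subsection{Proxies and Double Robustness}

The use of completeness to pass from a proxy to a confounder is due to \citet{MGT}.
Lemma~\ref{lem:orth} below is that step, stated for an arbitrary residual. Bridge
functions that stand in for inverse propensity weights appear in \citet{Cui} and
\citet{KMUZ}. IKMW themselves express their latent density ratio as such a weight
when they solve a linear example (proof of their Proposition~1).

The product form of the error is familiar from augmented inverse probability
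weighting \citep{RRZ,RSR}. Short duality arguments built on it are known for bridge
functions and related inverse problems \citep{KMUZ,Bennett,YY}. Those arguments use
solutions of both the primal and the dual equation, whereas the theorem of IKMW must
hold when only one is solvable. We therefore compare $h$ and $q$ with $Y$ and $w$,
which always exist. The individual tools are thus standard, and our contribution is
to arrange them into a single proof.

\section{Problem Setup}\label{sec:setup}

A unit belongs to the experimental or the observational sample, $G\in\{E,O\}$. It has
covariates $X$, unobserved confounders $U$, a treatment $A\in\{0,1\}$, potential
short-term outcomes $S(a)=(S_1(a),S_2(a),S_3(a))$ and potential long-term outcomes
$Y(a)$. Both samples record $X$, $A$ and $S=S(A)$. Only the observational sample
records $Y=Y(A)$. The target is
\[
\tau=\mu(1)-\mu(0),\qquad \mu(a)=\E[Y(a)\mid G=O].
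\]
Variables take values in standard Borel spaces. Any variable whose expectation or
conditional expectation appears in a hypothesis or an identification formula is
understood to be integrable. We need no other moment condition.

We work with one treatment level $a$ at a time and suppress it from the notation.
Thus $\Pb_O,\E_O$ denote conditioning on $\{A=a,G=O\}$, and $\Pb_E,\E_E$ denote
conditioning on $\{A=a,G=E\}$.

\subsection{Assumptions on the Two Samples}

Each assumption is imposed for both values of $a$.

\begin{assumption}[Observational Data]\label{as:obs}
$(Y(a),S(a))\perp A\mid U,X,G=O$, and $0<\Pb(A=a\mid U,X,G=O)<1$ almost surely.
\end{assumption}

\begin{assumption}[Experimental Data and External Validity]\label{as:exp}
$S(a)\perp A\mid X,G=E$ and $S(a)\perp G\mid X$. Both $\Pb(G=E\mid X)$ and
$\Pb(A=a\mid X,G=E)$ lie in $(0,1)$ almost surely.
\end{assumption}

\begin{assumption}[Sequential Outcomes]\label{as:seq}
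$(Y(a),S_3(a))\perp S_1(a)\mid S_2(a),U,X,G=O$.
\end{assumption}

Assumptions~\ref{as:obs} and~\ref{as:seq} are Assumptions~1 and~4 of IKMW. Their
basic Assumptions~2--3 imply our Assumption~\ref{as:exp}, even with $(S(a),U)$ in
place of $S(a)$. The same is true of the relaxed Assumptions~9--10 used in their
Theorem~8. There, $\Pb(G=O\mid X)>0$ follows from their overlap condition, and
$\Pb(G=E\mid X)>0$ is needed for their formula to be defined.

\subsection{Completeness and Bridge Equations}

\begin{definition}[Completeness]\label{def:complete}
For $j\in\{1,3\}$, we call $S_j$ complete if, under $\Pb_O$ and within each stratum
$\{S_2=s_2,X=x\}$, every integrable $g(U)$ with conditional mean zero given $S_j$
vanishes almost surely.
\end{definition}

These are the two parts of Assumption~5 of IKMW. We call $W=(U,S_2,X)$ the
\emph{latent state}. If $S_j$ is complete, then applying the definition to the
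sections $g(\cdot,s_2,x)$ gives\footnote{Test $g(W)$ against a countable algebra of
events that generates $\sigma(S_j)$. This gives one null set of strata outside which
the section is integrable and has conditional mean zero given $S_j$.}
\begin{equation}\label{eq:complete}
\E_O[g(W)\mid S_j,S_2,X]=0\quad\Longrightarrow\quad g(W)=0\quad
\Pb_O\text{-almost surely}.
\end{equation}

Write $h=h(S_3,S_2,a,X)$ and $q=q(S_2,S_1,a,X)$ for two candidate bridge functions.
The \emph{outcome} and \emph{selection bridge equations} are, respectively,
\begin{gather}
\E_O[Y-h\mid S_1,S_2,X]=0,\label{eq:h}\\
\E_O[qf]=\E_E[f]\quad\text{for every bounded } f=f(S_3,S_2,X).\label{eq:q}
\end{gather}
Both involve only observed variables.

\begin{remark}[Forms of the Selection Bridge Equation]\label{rem:forms}
Equation~\eqref{eq:q} says that $\E_O[q\mid S_3,S_2,X]$ is the density of the law of
$(S_3,S_2,X)$ under $\Pb_E$ relative to its law under $\Pb_O$. This is Equation~(12)
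of IKMW. They also use the moment form
\begin{equation}\label{eq:moment}
\E\Big[\I\{G=O\}\Big(\frac{\Pb(G=E\mid A)}{\Pb(G=O\mid A)}\,q(S_2,S_1,A,X)+1\Big)
\Bigm| S_3,S_2,A,X\Big]=1.
\end{equation}
Testing it against $\I\{A=a\}f$ gives $\Pb(A=a,G=E)\,(\E_O[qf]-\E_E[f])=0$, so it too
is equivalent to~\eqref{eq:q} for both $a$. Their Equation~(13) has $S_1$ instead of
$S_3$ among the conditioning variables. This is a misprint: the proof of their
Lemma~8 derives~\eqref{eq:moment}, and Example~\ref{ex} below shows that the printed
version does not identify $\tau$.
\end{remark}

\section{Identification}\label{sec:id}

We first express every quantity as an expectation under $\Pb_O$. We then state the
theorem and read off its special cases.

\subsection{Reduction to the Observational Sample}

Define the positive weights
\[
v=\frac{\Pb(G=O\mid X)\,/\,\Pb(G=O)}{\Pb(A=a,G=E\mid X)\,/\,\Pb(A=a,G=E)},
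\qquad
w=\frac1v\cdot\frac{\Pb(A=a\mid G=O)}{\Pb(A=a\mid U,X,G=O)}.
\]
By Bayes' rule, weighting by $v$ turns the law of $X$ under $\Pb_E$ into its law
given $G=O$. Likewise, weighting by $vw$ turns the law of $(U,X)$ under $\Pb_O$ into
its law given $G=O$. The weight $v$ is identified. The weight $w$ need not be, but it
is a function of the latent state.

\begin{lemma}[Reweighting]\label{lem:weight}
Under Assumptions~\ref{as:obs}--\ref{as:seq},
\begin{equation}\label{eq:weight}
\mu(a)=\E_O[vwY]\qquad\text{and}\qquad \E_E[f]=\E_O[wf]
\end{equation}
for every $\Pb_E$-integrable $f=f(X,S)$. Moreover, $(Y,S_3)\perp S_1\mid W$ under
$\Pb_O$.
\end{lemma}

By~\eqref{eq:weight}, the selection bridge equation states that $\E_O[(w-q)f]=0$ for
every bounded $f(S_3,S_2,X)$. In other words,
\begin{equation}\label{eq:q2}
\E_O[w-q\mid S_3,S_2,X]=0.
\end{equation}
This is the outcome bridge equation~\eqref{eq:h} with $w$ as the outcome and with
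$S_1$ and $S_3$ exchanged.

\subsection{Doubly Robust Identification}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:obs}--\ref{as:seq} hold, together with at least one of
the following conditions:
\begin{enumerate}
\item $S_1$ is complete and $h$ satisfies~\eqref{eq:h};
\item $S_3$ is complete and $q$ satisfies~\eqref{eq:q}.
\end{enumerate}
Then
\begin{equation}\label{eq:main}
\mu(a)=\E_E[vh]+\E_O[vq(Y-h)].
\end{equation}
\end{theorem}

Under either condition the other function is arbitrary, and the other bridge equation
may have no solution. Solutions need not be unique.

\begin{corollary}[Theorems 1--3 of IKMW]\label{cor:basic}
Suppose Assumptions~\ref{as:obs}--\ref{as:seq} hold, $X\perp G$, and
$X\perp A\mid G=E$. Then $\mu(a)=\E_E[h]$ under condition~1, $\mu(a)=\E_O[qY]$ under
condition~2, and
\[
\mu(a)=\E_E[h]+\E_O[q(Y-h)]
\]
under either. Taking the difference between $a=1$ and $a=0$ identifies $\tau$.
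\end{corollary}

\begin{remark}[Comparison with the Original Proof]
IKMW first show that the law of $(S_3,S_2)$ given $(A,U,X)$ is common to the two
samples, and that a latent density ratio is finite (their Lemmas~5 and~7). They lift
the two bridge equations to the confounders by different calculations (Lemmas~1
and~2), the second by integrating densities over $U$ and inverting the conditioning.
Two chains of conditional expectations then pass between the samples (Theorems~1
and~2). Theorem~3 is reduced to these, and Theorem~8 repeats both chains with
covariate weights. Here Lemma~\ref{lem:orth} replaces both lifting arguments, and the
one-line identity~\eqref{eq:error} replaces all the chains and reductions. The only
preparation is the ordinary inverse probability weighting of Lemma~\ref{lem:weight}.
\end{remark}

\subsection{Existence of Solutions}

Theorems~1 and~2 of IKMW also assert that the bridge equations are solvable. This
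rests on their Assumptions~6 and~7, which posit bridge functions at the level of the
latent state. Those assumptions are the two hypotheses below.

\begin{proposition}\label{prop:exist}
Suppose Assumptions~\ref{as:obs}--\ref{as:seq} hold, with $(S(a),U)$ in place of
$S(a)$ in Assumption~\ref{as:exp}. If $\E_O[h\mid W]=\E_O[Y\mid W]$, then $h$
satisfies~\eqref{eq:h}. If $\E_O[q\mid W]$ is the density of the law of $W$ under
$\Pb_E$ relative to its law under $\Pb_O$, then $q$ satisfies~\eqref{eq:q}.
\end{proposition}

The law of $U$ in the experiment enters only here, because the second hypothesis
refers to it.

\section{Extensions}\label{sec:ext}

\subsection{Covariate Shift and Stratified Experiments}

Theorem~\ref{thm:main} already covers these designs. It remains to write
\eqref{eq:main} in the form given by IKMW. Let
\[
\nu(X)=\frac{\Pb(G=O\mid X)}{\Pb(G=E\mid X)},\qquad
e_a(X)=\Pb(A=a\mid X,G=E),\qquad \bar h=\E_E[h\mid X].
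\]

\begin{corollary}[Theorem 8 of IKMW]\label{cor:general}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{align*}
\mu(a)={}&\E[\bar h\mid G=O]
+\E\Big[\frac{\Pb(G=E)}{\Pb(G=O)}\,\frac{\I\{A=a\}\nu(X)}{e_a(X)}\,(h-\bar h)
\Bigm| G=E\Big]\\
&+\E\Big[\frac{\Pb(G=E\mid A=a)}{\Pb(G=O\mid A=a)}\,
\frac{\I\{A=a\}\nu(X)}{e_a(X)}\,q\,(Y-h)\Bigm| G=O\Big].
\end{align*}
\end{corollary}

Assumptions~\ref{as:obs}--\ref{as:seq} and condition~2 are preserved when $Y$ is
replaced by a function of $Y$. Taking $h=0$ and indicator functions therefore
identifies the whole law of $Y(a)$ given $G=O$, as in Corollary~3 of IKMW.

\subsection{The Control Function Formula}

IKMW state a further identification formula as an extension, their Theorem~9. Let
$\mathcal V$ be the conditional law of $S_3$ given $(S_2,S_1,A,X,G=O)$. When $S_3$ is
complete and $\mathcal V$ has the same conditional support in both arms, the formula
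reads
\begin{equation}\label{eq:cf}
\mu(a)=\E\Big[\E_E\big[\E_O[Y\mid\mathcal V,S_2,X]\bigm|X\big]\Bigm|G=O\Big].
\end{equation}
We do not reprove it, because it can fail as stated. The same example accounts for
the correction in Remark~\ref{rem:forms}.

\begin{example}\label{ex}
Let $X$ and $S_2$ be constant. Let $U\sim\mathrm{Bernoulli}(1/2)$,
$N\sim\mathcal N(0,1)$ and $G$ be independent, and put
\[
S_1(a)=U+N,\qquad S_3(a)=Y(a)=U,
\]
so that $\tau=0$. Given $(U,N,G)$, assign $A=1$ with probability $1/2$ if $G=E$ and
$(1+U)/3$ if $G=O$. Assumptions~1--7 of IKMW all hold. In particular, $S_3=U$ is
complete, and $S_1$ is complete because two distinct normal densities are linearly
independent. For latent bridge functions take $h=S_3$, and take $q$ to be the affine
function $w=w(U)$ evaluated at $S_1$.

With $L=\exp(S_1-1/2)$, the regressions $m_a=\E[Y\mid S_1,A=a,G=O]$ are
\[
m_1=\frac{2L}{1+2L}\;>\;m_0=\frac{L}{2+L}.
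\]
Here $\mathcal V$ is the Bernoulli law with mean $m_A$. This mean has a positive
density on $(0,1)$ in each arm, so the support condition holds. The right side
of~\eqref{eq:cf} equals $\E_E[m_a]$. The misprinted version of~\eqref{eq:moment} is
solved by the density ratio $q$ of $S_1$ between $\Pb_E$ and $\Pb_O$, and this gives
$\E_O[qY]=\E_O[qm_a]=\E_E[m_a]$ as well. Since $S_1$ has the same law in the two
experimental arms, both formulas return the effect $\E[m_1-m_0\mid G=E]>0$.
\end{example}

\section{Conclusions}\label{sec:conc}

The experiment supplies the law of the short-term potential outcomes given the
covariates. That law reveals the conditional mean of an inverse propensity weight
which is itself unobserved. Once this weight is treated as a second outcome, the
outcome and selection bridge strategies are mirror images, and one argument proves
both of them together with their doubly robust combination.

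\begin{thebibliography}{99}

\bibitem[Athey et~al.(2020)]{ACI}
S.~Athey, R.~Chetty, and G.~Imbens.
Combining experimental and observational data to estimate treatment effects on long
term outcomes. arXiv:2006.09676, 2020.

\bibitem[Bennett et~al.(2022)]{Bennett}
A.~Bennett, N.~Kallus, X.~Mao, W.~Newey, V.~Syrgkanis, and M.~Uehara.
Inference on strongly identified functionals of weakly identified functions.
arXiv:2208.08291, 2022.

\bibitem[Cui et~al.(2020)]{Cui}
Y.~Cui, H.~Pu, X.~Shi, W.~Miao, and E.~Tchetgen Tchetgen.
Semiparametric proximal causal inference. arXiv:2011.08411, 2020.

\bibitem[Ghassami et~al.(2022)]{Ghassami}
A.~Ghassami, A.~Yang, D.~Richardson, I.~Shpitser, and E.~Tchetgen Tchetgen.
Combining experimental and observational data for identification and estimation of
long-term causal effects. arXiv:2201.10743, version of April 2022.

\bibitem[Hung and Chen(2026)]{HC}
T.-C. Hung and Y.-C. Chen.
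The proximal surrogate index: Long-term treatment effects under unobserved
confounding. arXiv:2601.17712, 2026.

\bibitem[Imbens et~al.(2025)]{IKMW}
G.~Imbens, N.~Kallus, X.~Mao, and Y.~Wang.
Long-term causal inference under persistent confounding via data combination.
\emph{Journal of the Royal Statistical Society, Series B}, 87:362--388, 2025.
arXiv:2202.07234.

\bibitem[Kallus et~al.(2021)]{KMUZ}
N.~Kallus, X.~Mao, M.~Uehara, and Z.~Zhang.
Causal inference under unmeasured confounding with negative controls: A minimax
learning approach. arXiv:2103.14029, 2021, revised version.

\bibitem[Kawato(2026)]{Kawato}
K.~Kawato.
What should an experiment measure? Combining a short-term experiment with confounded
observational data to identify long-term treatment effects. arXiv:2611.30599, 2026.

\bibitem[Miao et~al.(2018)]{MGT}
W.~Miao, Z.~Geng, and E.~Tchetgen Tchetgen.
Identifying causal effects with proxy variables of an unmeasured confounder.
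\emph{Biometrika}, 105:987--993, 2018.

\bibitem[Robins et~al.(1994)]{RRZ}
J.~Robins, A.~Rotnitzky, and L.~P. Zhao.
Estimation of regression coefficients when some regressors are not always observed.
\emph{Journal of the American Statistical Association}, 89:846--866, 1994.

\bibitem[Rotnitzky et~al.(2021)]{RSR}
A.~Rotnitzky, E.~Smucler, and J.~Robins.
Characterization of parameters with a mixed bias property.
\emph{Biometrika}, 108:231--238, 2021.

\bibitem[Yao and Yin(2026)]{YY}
Z.~Yao and G.~Yin.
Bridging local and population causal effects: A proximal instrumental variable
approach. arXiv:2609.22383, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Supporting Lemma}

\begin{lemma}\label{lem:orth}
Let $\xi$ and $\xi\eta$ be integrable, with $\xi\perp(\eta,Z)\mid W$. Suppose every
integrable $g(W)$ with $\E[g(W)\mid Z]=0$ vanishes almost surely. If
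$\E[\xi\mid Z]=0$, then $\E[\xi\eta]=0$.
\end{lemma}

\begin{proof}
By conditional independence, $\E[\xi\mid W,\eta,Z]$ is a function $g(W)$. Then
$\E[g(W)\mid Z]=\E[\xi\mid Z]=0$, so $g(W)=0$ and $\E[\xi\eta]=\E[g(W)\eta]=0$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:id}}

\begin{proof}[Proof for Lemma~\ref{lem:weight}]
By Assumption~\ref{as:obs}, the law of $(S,Y)$ given $(U,X)$ under $\Pb_O$ is the law
of $(S(a),Y(a))$ given $(U,X)$ and $G=O$. Assumption~\ref{as:seq} is a property of
this conditional law, so $(Y,S_3)\perp S_1\mid W$ under $\Pb_O$. By
Assumption~\ref{as:exp}, the law of $S$ given $X$ under $\Pb_E$ is the law of $S(a)$
given $X$ and $G=O$. The weights $vw$ and $v$ correct the laws of the respective
conditioning variables. Hence $\E_O[vwY]=\mu(a)$ and, for $f\ge0$,
\[
\E_O[vw\,f(X,S)]=\E[f(X,S(a))\mid G=O]=\E_E[v\,f(X,S)].
\]
Replace $f$ by $f/v$, and extend to integrable $f$ by taking positive and negative
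parts.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
By~\eqref{eq:weight} with $f=vh$,
\begin{equation}\label{eq:error}
\begin{split}
\mu(a)-\E_E[vh]-\E_O[vq(Y-h)]
&=\E_O[vwY-vwh-vq(Y-h)]\\
&=\E_O\big[v\,(w-q)(Y-h)\big].
\end{split}
\end{equation}
The last integrand is integrable, being the sum of the three integrable terms before
it. Apply Lemma~\ref{lem:orth} under $\Pb_O$ with the following choices:
\[
\begin{array}{l|ccc}
 & \xi & \eta & Z\\ \hline
\text{condition 1} & Y-h & v(w-q) & (S_1,S_2,X)\\
\text{condition 2} & w-q & v(Y-h) & (S_3,S_2,X)
\end{array}
\]
In each row, one of $\xi$ and $(\eta,Z)$ is a function of $(Y,S_3,W)$ and the other
is a function of $(S_1,W)$. They are therefore independent given $W$, by
Lemma~\ref{lem:weight}. The completeness hypothesis is~\eqref{eq:complete}. Finally,
$\xi$ is integrable (note that $\E_O[w]=1$), and $\E_O[\xi\mid Z]=0$ is~\eqref{eq:h}
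or~\eqref{eq:q2}. So~\eqref{eq:error} equals zero.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:basic}]
The two independence conditions give $v=1$. Apply~\eqref{eq:main} with $q=0$, with
$h=0$, and as it stands.
\end{proof}

\begin{proof}[Proof for Proposition~\ref{prop:exist}]
Under the strengthened Assumption~\ref{as:exp}, the proof of Lemma~\ref{lem:weight}
gives $\E_E[f]=\E_O[wf]$ also when $f$ depends on $U$. Since $w$ is a function of
$W$, it is the density named in the proposition. Each hypothesis thus says that
$\E_O[\xi\mid W]=0$, for $\xi$ in the corresponding row of the table above. As
$\xi\perp Z\mid W$, we get $\E_O[\xi\mid W,Z]=0$, and hence $\E_O[\xi\mid Z]=0$. This
is~\eqref{eq:h} or~\eqref{eq:q2}.
\end{proof}

\subsection{Proof for Section~\ref{sec:ext}}

\begin{proof}[Proof for Corollary~\ref{cor:general}]
We have $v=c\,\nu(X)/e_a(X)$, where
\[
c=\frac{\Pb(A=a,G=E)}{\Pb(G=O)}
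=\frac{\Pb(G=E)}{\Pb(G=O)}\,\Pb(A=a\mid G=E)
=\frac{\Pb(G=E\mid A=a)}{\Pb(G=O\mid A=a)}\,\Pb(A=a\mid G=O).
\]
The second and third terms of the formula are therefore $\E_E[v(h-\bar h)]$ and
$\E_O[vq(Y-h)]$. The first is $\E_E[v\bar h]$, because $\bar h$ is a function of $X$.
Their sum is the right side of~\eqref{eq:main}.
\end{proof}

\end{document}
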